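\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ord}{ord}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Cost in States of Arbitrary-Order Linearization\\[6pt]
\large Problem 3.2 (Devanathan) with a dynamic compensator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}
Borisevich computed the space of terms that a change of state and a static feedback cannot remove from a linearly controllable, control-affine system with one input and $n\ge3$ states. A dynamic compensator can remove these terms up to any degree $m$. We bound the number of states it needs. At most $(n-2)\log_2m$ suffice for every such system, and more than $(n-2)(\log_2m-1)$ are necessary when a certain quadratic invariant is nonzero. For analytic systems with that invariant nonzero, and near-identity holomorphic changes of state on a fixed small polydisc, the least number of states that brings the nonlinear remainder below $\varepsilon$ is $(n-2)\log_2\log(1/\varepsilon)+O(1)$. For a family of bilinear systems we find the minimum for every $m$; when $n=4$ it increases exactly at the Fibonacci numbers. Logarithmic upper and lower bounds also hold for generic nonlinear systems with several inputs and more states than inputs.

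\section{Introduction}

Problem~3.2 of \cite{BM04} asks for a change of state and a feedback that remove the nonlinear terms of a single-input system to arbitrary order. Borisevich \cite{Bor26} confirms that this is generically impossible for $n\ge3$ and computes the obstruction space in degree $m$, whose dimension grows like $m^{n-1}$. Elsewhere in the same work, a missing map is repaired by enlarging the state space. Here we ask how large the enlargement must be for Problem~3.2.

The obvious procedure is expensive. Take the chain of $n$ integrators with first equation replaced by $\dot x_1=x_2+x_n^2$, and expand the state in derivatives of $x_1$. Each degree brings in $n-2$ further derivatives, so degree $m$ costs $(n-2)(m-1)$ extra states. We show that $n-2$ extra states can instead \emph{double} the degree, and that generically this rate cannot be improved.

Both statements come from the exterior derivative of one differential form $\omega$, which plays the role of a flat output for the variational system. Modulo $\omega$, the two-form $\dd\omega$ is quadratic in the time derivatives of $\omega$ and contains at most $2n-3$ derivatives in total. The bound on the number of derivatives gives the construction. The nonvanishing of one extreme coefficient gives the obstruction.

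\section{Problem formulation}\label{sec:problem}

\paragraph{Notation.} For a power series $P$, we write $P^{[k]}$ for its part of degree $k$, $P^{\le m}$ for its truncation, and $\ord P$ for its lowest degree. The norm $|\cdot|$ on vectors is the maximum norm.

We consider systems with $p$ inputs and $n=p\kappa$ states, $\kappa\ge3$, of the form
\begin{equation}\label{eq:sys}
\dot x_l=x_{l+1}+F_l(x)\quad(1\le l<\kappa),\qquad \dot x_\kappa=u,\qquad x_l,u\in\R^p,
\end{equation}
where the $F_l$ are smooth and $O(|x|^2)$. We abbreviate this to $\dot x=f(x)+gu$. Every single-input control-affine system with controllable linearization at an equilibrium takes this form with $p=1$, $\kappa=n$: put the linear part in Brunovsk\'y form, straighten the input field, and cancel the last component of the drift by feedback.

\begin{definition}
System \eqref{eq:sys} is \emph{nondegenerate} if the quadratic map $Q(\xi)=F_1^{[2]}(0,\dots,0,\xi)$ from $\C^p$ to $\C^p$ vanishes only at $\xi=0$.
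\end{definition}

This is the nonvanishing of a resultant, so it is an open and dense condition on the $2$-jet. For $p=1$ it says that $x_n^2$ occurs in the first equation; its coefficient is one of the quadratic invariants of \cite{KK92}.

A \emph{compensator of order $q$} is a smooth system
\[
\dot\chi=a(x,\chi,v),\qquad u=\alpha(x,\chi,v),\qquad \chi\in\R^q,\ v\in\R^p,
\]
with $a(0)=0$ and $\alpha(0)=0$. It is \emph{regular} if the transfer matrix from $v$ to $u$ of the linearized closed loop is nonsingular. In local coordinates $(x,\chi)=\Psi(z)$ with $\Psi(0)=0$, we write the closed loop as
\begin{equation}\label{eq:loop}
\dot z=Az+Bv+r(z,v).
\end{equation}

\begin{definition}\label{def:q}
For $m\ge2$, $q(m)$ is the least order of a regular compensator for which \eqref{eq:loop} holds, for some $\Psi$, with $(A,B)$ controllable and $r=O(|(z,v)|^{m+1})$.
\end{definition}

The number $q(m)$ is invariant under static feedback equivalence. For $p=1$ regularity follows from controllability. After a linear change of coordinates and a linear feedback, $(A,B)$ consists of $p$ chains of integrators:
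\begin{equation}\label{eq:chains}
z=(y_i^\beta)_{1\le\beta\le p,\ 0\le i<N_\beta},\qquad v^\beta=y^\beta_{N_\beta},\qquad \textstyle\sum_\beta N_\beta=n+q .
\end{equation}
Differentiation along the linear system is the derivation $D$ given by $Dy_i^\beta=y_{i+1}^\beta$. We put $y_i=(y_i^1,\dots,y_i^p)$.

Definition~\ref{def:q} lets the useful neighbourhood shrink as $m$ grows. The next definition keeps it fixed.

\begin{definition}\label{def:qe}
For analytic $F$, $q_\rho(\varepsilon)$ is the least order of a compensator for which \eqref{eq:loop} holds with the following properties. The pair $(A,B)$ is as in \eqref{eq:chains}, and the first $n$ entries of $z$ are $y_0,\dots,y_{\kappa-1}$. The maps $\Psi$ and $r$ extend holomorphically to the polydiscs of radius $\rho$, where $|r|\le\varepsilon$ and $\|\Psi'-I\|\le\frac12$ in the operator norm of $|\cdot|$.
\end{definition}

In both settings, if $X$ is the $x$-part of $\Psi$, the chain rule gives
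\begin{equation}\label{eq:res}
e_l(X):=DX_l-X_{l+1}-F_l(X)=-X_l'\,r\qquad(1\le l<\kappa).
\end{equation}
So the problem is to solve the equations $e_l(X)=0$ approximately, using as few of the variables $y_i^\beta$ as possible.

\section{Literature}

Approximate linearization by static feedback is due to Krener \cite{Kre84}. Its obstructions are described by the normal forms of \cite{KK92,Kan96} and are counted in \cite{Bor26}; recent quantitative estimates for static feedback are in \cite{Vra26}. Kang and Krener \cite{KK92} showed that dynamic feedback removes the quadratic terms of a linearly controllable system, and Kang \cite{Kan94} treated higher degrees. The finiteness of $q(m)$ is therefore not new. We know of no earlier statement of a sublinear upper bound for $q(m)$, or of an explicit lower bound that grows with $m$.

Exact dynamic linearization is much more restrictive. With one input it is equivalent to static linearization \cite{CLM89}. With several inputs it requires the ruled-manifold condition of Sluis and Rouchon \cite{Slu93,Rou94}. Our lower bounds are quantitative counterparts of these theorems, and Section~\ref{sec:general} runs the Sluis--Rouchon argument on truncated series.

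The form $\omega$ is the infinitesimal Brunovsk\'y form of Aranda-Bricaire, Moog and Pomet \cite{AMP95}. That some logarithmic upper bound should hold is suggested by Newton's method, because the linearized equation has a right inverse that is a differential operator, as in Gromov's theory \cite[\S2.3]{Gro86}. Our convergence proof combines this inverse with the classical device of shrinking radii. The constant $n-2$ comes from Lemma~\ref{lem:structure}.

\section{Main results}

Put
\[
c_-=n-2p,\qquad c_+=n-\tfrac{3p+1}{2}.
\]
For one input, $c_-=c_+=n-2$.

\begin{theorem}[Linearization to degree $m$]\label{thm:degree}
Every system \eqref{eq:sys} satisfies $q(m)\le c_+\log_2m$. If the system is nondegenerate, then
\[
q(m)\ \ge\ c_-\log_2\bigl(\lfloor m/2\rfloor+1\bigr)\ >\ c_-(\log_2m-1).
\]
\end{theorem}

For nondegenerate single-input systems the two bounds differ by less than $n-2$. They give $q(2)=n-2$ for all $n$, and $q(m)=\lfloor\log_2m\rfloor$ for $n=3$.

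\begin{theorem}[Linearization on a fixed polydisc]\label{thm:disc}
Let $F$ be analytic and fix a sufficiently small $\rho>0$. As $\varepsilon\to0$,
\[
q_\rho(\varepsilon)\le c_+\log_2\log(1/\varepsilon)+O(1).
\]
If the system is nondegenerate, then also $q_\rho(\varepsilon)\ge c_-\log_2\log(1/\varepsilon)-O(1)$. The implied constants depend only on the system and on $\rho$.
\end{theorem}

Without nondegeneracy the rate can be different.

\begin{theorem}[An exact count]\label{thm:fib}
Let $n\ge3$, and put $E_j=1$ for $j\le0$ and $E_j=E_{j-1}+E_{j-n+2}$ for $j\ge1$. The single-input system
\begin{equation}\label{eq:bilinear}
\dot x_l=(1+u)\,x_{l+1}\quad(1\le l<n),\qquad\dot x_n=u
\end{equation}
has $q(m)=\max\{j:E_j\le m\}$ for every $m\ge2$. For $n=4$, a new state is needed exactly at $m=2,3,5,8,13,\dots$
\end{theorem}

Definition~\ref{def:q} also makes sense for systems that are not of the form \eqref{eq:sys}.

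\begin{theorem}[Systems in general form]\label{thm:general}
Let $\dot x=f(x,u)$ be smooth, with $p$ inputs and $n>p$ states. Assume that $f(0)=0$, that $\partial_uf(0)$ is injective, and that the linearization is controllable. Then $q(m)=O(\log m)$.

Write the equations locally as $G(x,\dot x)=0$, where $G$ takes values in $\R^{n-p}$ and $\partial_{\dot x}G(0)$ is onto. If no real $\xi\ne0$ satisfies $G(0,t\xi)=O(t^{K+1})$, where $K\ge2$ is an integer, then $q(m)\ge p\lfloor\log_Km\rfloor$. This hypothesis holds for generic $f$ when $(K-1)(n-p)\ge p$.
\end{theorem}

\begin{example}
For $\dot x_1=x_2+x_3^2$, $\dot x_2=x_3$, $\dot x_3=u$, take
\[
X_1=y_0-\tfrac43y_2^3,\qquad X_2=y_1-y_2^2,\qquad X_3=y_2-2y_2y_3 .
\]
Then $e_2=0$ and $e_1=-4y_2^2y_3^2$, so the single state $\chi=y_3$ removes the quadratic and cubic terms. By Theorem~\ref{thm:degree}, ten states reach degree $2047$ and no further.
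\end{example}

\section{The structure equation}

Let $\cS$ be the ring of germs at $0$ of smooth functions of finitely many of the variables $x,u_0,u_1,\dots$, where $u_i$ stands for the $i$th derivative of $u$. When $F$ is analytic we take analytic germs. We write $D$ also for the time derivative along \eqref{eq:sys}. It acts on differential forms, commutes with $\dd$, and preserves the property of vanishing at the origin.

\begin{lemma}[Structure equation]\label{lem:structure}
There is an $\R^p$-valued one-form $\omega$ whose derivatives $\omega_a=D^a\omega$ have the following properties.
\begin{enumerate}
\item[(a)] $\omega_l=M_l\,\dd x$ for $0\le l<\kappa$, and the matrix $M$ with block rows $M_l$ is the identity at the origin. For $l\le\kappa-2$ one has $M_lg=0$ and $M_{l+1}=DM_l+M_lf'$.
\item[(b)] There are a matrix $\Theta$ of one-forms and bilinear maps $C_{ab}:\R^p\times\R^p\to\R^p$ with coefficients in $\cS$, satisfying $C_{ba}(\eta,\xi)=-C_{ab}(\xi,\eta)$, such that
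\begin{equation}\label{eq:structure}
\dd\omega=\Theta\wedge\omega+\frac12\sum_{\substack{a,b\ge1\\ a+b\le2\kappa-3}}C_{ab}(\omega_a\wedge\omega_b).
\end{equation}
\item[(c)] At the origin, $C_{\kappa-1,\kappa-2}(\xi,\xi)=-2Q(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $G_0=g$ and $G_{k+1}=f'G_k-DG_k$. The matrix $[G_{\kappa-1},\dots,G_0]$ is the identity at the origin. Let $M_0$ be the first block row of its inverse, and set $\omega=M_0\,\dd x$ and $M_{l+1}=DM_l+M_lf'$. Then
\[
D(M_lG_k)=M_{l+1}G_k-M_lG_{k+1},
\]
so induction on $l$ gives $M_lG_k=0$ for $l+k\le\kappa-2$. Since $D(M_l\,\dd x)=M_{l+1}\,\dd x+M_lg\,\dd u_0$, part (a) follows.

(b) By (a), $\omega_{\kappa+i}$ equals $M_{\kappa-1}g\,\dd u_i$ modulo $\dd x,\dd u_0,\dots,\dd u_{i-1}$, and $M_{\kappa-1}g$ is invertible. So the components of the $\omega_a$ are a basis of the one-forms. Write $\dd\omega=\Theta\wedge\omega+\Omega$, where $\Omega=\frac12\sum_{a,b\ge1}C_{ab}(\omega_a\wedge\omega_b)$ is a finite sum. It remains to bound $a+b$.

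The ideal $I$ generated by $\omega_0,\dots,\omega_{\kappa-2}$ is also generated by $\dd x_1,\dots,\dd x_{\kappa-1}$, so $\dd I\subseteq I$. For $k\le\kappa-2$, both $D^k\dd\omega=\dd\omega_k$ and $D^k(\Theta\wedge\omega)$ lie in $I$. Hence
\[
D^k\Omega\in I\qquad(0\le k\le\kappa-2).
\]
In particular, $C_{ab}=0$ when $a,b\ge\kappa-1$.

Suppose that the largest value $s$ of $a+b$ with $C_{ab}\ne0$ is at least $2\kappa-2$. By antisymmetry there is $b\in[1,\kappa-2]$ with $C_{s-b,b}\ne0$. Take the largest such $b$ and put $k=\kappa-1-b$. The coefficient of $D^k\Omega$ with indices $(s-b,\kappa-1)$ is
\[
\sum_{l=0}^k\binom kl C_{s-b-l,\,b+l}.
\]
The terms with $0<l<k$ vanish by the choice of $b$. The term $l=k$ vanishes because both of its indices are at least $\kappa-1$. So the coefficient is $C_{s-b,b}\ne0$. As $s-b\ge\kappa-1$, this contradicts $D^k\Omega\in I$.

(c) At the origin the $\omega_a$ are $\dd x_1,\dots,\dd x_\kappa,\dd u_0,\dots$ Thus $C_{\kappa-1,\kappa-2}(\xi,\eta)$ is there the value of $\dd\omega$ on the vector $\xi$ in the $x_\kappa$-direction and the vector $\eta$ in the $x_{\kappa-1}$-direction. Put $F_\kappa=0$. The equation $M_0G_0=0$ says that $\omega$ has no term in $\dd x_\kappa$. The equation $M_0G_1=0$ says that its coefficient of $\dd x_{\kappa-1}$ is $-M_0\,\partial F/\partial x_\kappa$. The required value is therefore $-\partial^2_{x_\kappa}F_1(0)(\xi,\eta)$.
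\end{proof}

\paragraph{Formal solutions.} We use formal series in the $y_i^\beta$ whose homogeneous parts are polynomials. Forms are graded by $\deg y_i^\beta=\deg\dd y_i^\beta=1$, so $D$ and $\dd$ preserve degree. A \emph{formal solution} is a series $X$ without constant term such that all $e_l(X)$ vanish, with $F$ replaced by its Taylor series. In degree $k$ the equations read
\[
X_{l+1}^{[k]}=DX_l^{[k]}-F_l(X)^{[k]},
\]
and the last term depends only on $X^{\le k-1}$. So $X_1$ may be chosen freely, $X_1^{\le m}$ determines $X^{\le m}$, and every solution through degree $m$ extends to a formal solution. A formal solution defines a substitution
\begin{equation}\label{eq:phi}
\varphi:\quad x\mapsto X,\qquad u_i\mapsto D^{i+1}X_\kappa
\end{equation}
in functions and forms, which commutes with $\dd$ and $D$.

\section{The compensator}

\subsection{Construction degree by degree}

Give $y_i^\beta$ and $\dd y_i^\beta$ the \emph{rank} $pi+\beta$. The \emph{height} of a one-form is the largest rank of a differential occurring in it; variables in the coefficients are not counted. The derivation $D$ raises height by at most $p$.

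Let $R$ be a nondecreasing function with $R(1)=p$. A formal solution is \emph{adapted through degree $m$} if $X_1^{[1]}=y_0$ and $(\varphi\omega)^{[k]}$ has height at most $R(k)$ for all $k\le m$. This depends only on $X^{\le m}$.

\begin{lemma}[From forms to compensators]\label{lem:comp}
If $X$ is adapted through degree $m$ and $q=\lfloor R(m)\rfloor-p$, then $X^{\le m}$ involves only variables of rank at most $n+q$, and $q(m)\le q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:structure}(a), $\dd X=\varphi(M)^{-1}(\varphi\omega,\dots,D^{\kappa-1}\varphi\omega)$. Hence $\dd X^{\le m}$ has height at most $\lfloor R(m)\rfloor+p(\kappa-1)=n+q$, which is the first claim.

Let $z$ be the variables of rank at most $n+q$, let $\chi$ be the last $q$ of them, and let $v$ be the next $p$ variables. The map $\Psi(z)=(X^{\le m}(z),\chi)$ has derivative $I$ at $0$. Define the compensator by
\[
\dot\chi=D\chi,\qquad u=DX_\kappa^{\le m}(z,v),\qquad z=\Psi^{-1}(x,\chi).
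\]
It is affine in $v$. It is regular because $u=y_\kappa$ to first order. The closed loop is \eqref{eq:loop} with
\begin{equation}\label{eq:r}
r=-(\Psi')^{-1}(e_1,\dots,e_{\kappa-1},0,0),\qquad e_l=F_l(X^{\le m})^{\le m}-F_l(X^{\le m}),
\end{equation}
so $r=O(|z|^{m+1})$.
\end{proof}

Call $R$ \emph{admissible} if, whenever $X$ is adapted through degree $k-1\ge1$, every monomial of $\dd(\varphi\omega)^{[k]}$ contains a differential of rank at most $R(k)$.

\begin{lemma}[Correction]\label{lem:corr}
If $R$ is admissible, there is a formal solution adapted through every degree.
\end{lemma}

\begin{proof}
Start from $X_1=y_0$, and suppose that $X$ is adapted through degree $k-1$. Call a variable \emph{high} if its rank exceeds $R(k)$. The \emph{high part} of a one-form consists of its terms with high differentials. Admissibility says that the high part of $(\varphi\omega)^{[k]}$ is closed as a form in the high variables.

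Define a linear map $H_k$ on one-forms as follows. For a monomial $P$ and a high variable $y$, put $H_k(P\,\dd y)=Py/\ell$, where $\ell$ is the degree of $Py$ in the high variables. On the other monomials put $H_k=0$. By Euler's identity, $h=H_k(\varphi\omega)^{[k]}$ has the property that $\dd h$ and $(\varphi\omega)^{[k]}$ have the same high part.

Replacing $X_1$ by $X_1-h$ changes $\varphi\omega$ by $-\dd h$ plus terms of degree greater than $k$. The new solution is adapted through degree $k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:degree}]
It suffices to show that $R(k)=p+c_+\log_2k$ is admissible. Apply $\varphi$ to \eqref{eq:structure} and take the part of degree $k$. A monomial coming from $\Theta\wedge\omega$ contains a differential from $(\varphi\omega)^{\le k-1}$, whose rank is at most $R(k)$.

Any other monomial contains a differential from $D^a(\varphi\omega)^{[k_1]}$ and one from $D^b(\varphi\omega)^{[k_2]}$, where $k_1+k_2\le k$. Since $k_1k_2\le k^2/4$ and $2c_+=p(2\kappa-3)-1$, their ranks add up to at most
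\[
R(k_1)+R(k_2)+p(2\kappa-3)\le2R(k)-2c_++p(2\kappa-3)=2R(k)+1 .
\]
The two ranks are distinct integers, so the smaller is at most $R(k)$.
\end{proof}

\subsection{Convergence}

Keep $R(k)=p+c_+\log_2k$. For a series or form $P$, let $|P|_\rho$ be the sum of the absolute values of its coefficients, those of degree $k$ being weighted by $\rho^k$. For vectors take the maximum over components. On scalars this norm is submultiplicative. In degrees at most $k$, the operators $D$ and $\dd$ have norm at most $k$. Truncations and the maps $H_k$ have norm at most $1$. None of these bounds depends on the number of variables.

\begin{proposition}\label{prop:conv}
If $F$ is analytic, there are $\rho_*>0$ and a formal solution $X$, adapted through every degree, such that $|X|_{\rho_*}<\infty$ and $\sup_m|F(X^{\le m})|_{\rho_*}<\infty$.
\end{proposition}

\begin{proof}
Choose $\nu\ge1$ so that $M$ depends only on $x,u_0,\dots,u_{\nu-1}$, and put $\|X\|_\rho=\max_{i\le\nu}|D^iX|_\rho$. Write $[a]$ for the result of substituting \eqref{eq:phi} in a germ $a$, where $X$ is now a polynomial. Fix $\sigma>0$ so small that $\|X\|_\rho\le\sigma$ gives a fixed bound on the norms of $[F]$, $[M]$, $[M^{-1}]$ and $[\partial M]$, where $\partial M$ denotes the first partial derivatives. Fix an integer $L\ge2$ with $c_+\log_2L\ge n+p\nu$.

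Let $m$ be large. Let $X$ be the truncation at degree $m$ of a solution adapted through degree $m$, and assume $\|X\|_\rho\le\sigma$. We extend it to degree $m'=m+\lfloor m/L\rfloor$ in one step. Below, $\equiv$ means equality through degree $m'$, and all computations are truncated there.

\emph{The linear equation.} The residual $e=(e_1(X),\dots,e_{\kappa-1}(X),0)$ has order greater than $m$ and bounded norm. Let $Z$ have terms only in degrees $m+1,\dots,m'$. As $m'\le2m$, the sum $X+Z$ is a solution through degree $m'$ exactly when the first $\kappa-1$ blocks of $DZ-[f']Z+e$ are $\equiv0$. Put $\eta_l=[M_l]Z$. The difference $D[M_l]-[DM_l]$ has order greater than $m$, so by Lemma~\ref{lem:structure}(a) the condition becomes
\[
\eta_{l+1}\equiv D\eta_l+[M_l]\,e\qquad(0\le l\le\kappa-2).
\]
Every $\eta=\eta_0$ with terms in degrees $m+1,\dots,m'$ therefore determines a solution
\[
Z(\eta)\equiv[M^{-1}](\eta_0,\dots,\eta_{\kappa-1}),\qquad\|Z(\eta)\|_\rho\le Cm^{\kappa+\nu}(1+|\eta|_\rho).
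\]

\emph{The choice of $\eta$.} Let $\varphi_\eta$ be the substitution of a formal solution extending $X+Z(\eta)$, and put $Y=Z(\eta)-Z(0)$. Since $[M_0]Y\equiv\eta$,
\[
\varphi_\eta\omega-\varphi_0\omega\equiv\dd\eta+(\varphi_\eta M_0-\varphi_0M_0)\,\dd X-(\dd[M_0])\,Y .
\]
The factors $\varphi_\eta M_0-\varphi_0M_0$ and $Y$ have order greater than $m$. So the differentials in the last two terms come from terms of $D^iX$, $i\le\nu$, of degree less than $m/L$. By Lemma~\ref{lem:comp} their ranks are at most $R(m/L)+n+p\nu\le R(m)$. Hence, for $m<k\le m'$, the forms $(\varphi_\eta\omega)^{[k]}$ and $(\varphi_0\omega)^{[k]}+\dd\eta^{[k]}$ have the same high part.

Set $\eta^{[k]}=-H_k(\varphi_0\omega)^{[k]}$ for all these $k$. Suppose that $X+Z(\eta)$ is adapted through degree $k-1$. By admissibility the high part of $(\varphi_\eta\omega)^{[k]}$ is closed in the high variables. Then so is the high part of $(\varphi_0\omega)^{[k]}$, and $\dd\eta^{[k]}$ cancels it. By induction, $X+Z(\eta)$ is adapted through degree $m'$.

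\emph{Estimates.} Through degree $m'$, the series $\varphi_0M_0$ is $[M_0]$ plus a term linear in the $D^iZ(0)$, $i\le\nu$, with coefficients $[\partial M_0]$. So $|\eta|_\rho\le|(\varphi_0\omega)^{\le m'}|_\rho$ is bounded by a fixed power of $m$. It follows that $\|Z(\eta)\|_\rho\le m^{K-1}$ for a constant $K$ depending only on the system. Since $Z(\eta)$ has order greater than $m$,
\[
\|Z(\eta)\|_{\rho'}\le1/m,\qquad\rho'=\rho\,m^{-K/m}.
\]

\emph{Iteration.} The sequence $m_{i+1}=m_i+\lfloor m_i/L\rfloor$ grows geometrically if $m_0\ge2L$. Take $m_0$ so large that $\sum_i1/m_i\le\sigma/2$. Take $X$ through degree $m_0$ from Lemma~\ref{lem:corr}, and $\rho_0$ so small that $\|X\|_{\rho_0}\le\sigma/2$. The step can then be repeated indefinitely, with $\|X\|\le\sigma$ at the current radius. The radii decrease to $\rho_*=\rho_0\prod_im_i^{-K/m_i}>0$. The limit satisfies $\|X\|_{\rho_*}\le\sigma$, and so does each of its truncations.
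\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:disc}]
Apply the construction of Lemma~\ref{lem:comp} to this $X$. On the complex polydisc of radius $\rho$,
\[
\|\Psi'-I\|\le|X|_{\rho_*}\sum_{k\ge2}k\,\rho_*^{-k}\rho^{k-1}.
\]
For small $\rho\le\rho_*/2$ this is at most $\frac12$, uniformly in $m$. Formula \eqref{eq:r} then gives $|r|\le C2^{-m}$. Take $m=\lceil\log_2(C/\varepsilon)\rceil$; the order of the compensator is at most $c_+\log_2m$.
\end{proof}

\section{The obstruction}

We bound each chain length $N=N_\beta$ separately. Setting the variables of the other chains to zero commutes with $D$ and preserves \eqref{eq:res}. So from now on $y_0,y_1,\dots$ are scalar variables. We write $\partial_i=\partial/\partial y_i$ and $c=\kappa-2$.

Let $\varphi\omega=\sum_jw_j\,\dd y_j$, with $w_j=0$ for $j<0$. The coefficient of $\dd y_i$ in $D^a\varphi\omega$ is
\begin{equation}\label{eq:leibniz}
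\sum_{l=0}^a\binom al D^lw_{i-a+l}.
\end{equation}
Apply $\varphi$ to \eqref{eq:structure} and evaluate on $(\partial_{i+1},\partial_i)$, where $i=j+c$. With $\Theta_i=(\varphi\Theta)(\partial_i)$, this gives
\begin{equation}\label{eq:key}
\partial_{i+1}w_i-\partial_iw_{i+1}-\Theta_{i+1}w_i+\Theta_iw_{i+1}=(\varphi C_{\kappa-1,\kappa-2})(w_j,w_j)+T_j .
\end{equation}
Here $T_j$ is a sum of boundedly many terms
\begin{equation}\label{eq:T}
(\varphi C_{ab})(D^lw_s,D^{l'}w_t),\qquad s+t\ge2j,\quad(s,t)\ne(j,j),\quad l+l'\le2\kappa-3 .
\end{equation}
Indeed, \eqref{eq:leibniz} gives $s=i+1-a+l$ and $t=i-b+l'$, so $s+t=2j+(2\kappa-3-a-b)+l+l'$. The case $s=t=j$ forces $l=l'=0$ and $(a,b)=(\kappa-1,\kappa-2)$.

Equation \eqref{eq:key} suggests that $w_{j+c}$ or $w_{j+c+1}$ is at least as large as the square of $w_j$. The terms of $T_j$ can cancel that square, so we apply the equation at an extremal index where they cannot.

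\subsection{Orders of vanishing}

Let $k_j=1+\ord w_j$ be the first degree in which $\dd y_j$ occurs in $\varphi\omega$, with $k_j=\infty$ if $w_j=0$. Note that $k_j\to\infty$ as $j\to\infty$.

\begin{lemma}\label{lem:chain}
For each chain of a compensator as in Definition~\ref{def:q}, there is a formal solution such that $k_j=1$ for some $j$, and $j\le N-\kappa$ whenever $k_j\le m$.
\end{lemma}

\begin{proof}
By \eqref{eq:res}, the Taylor polynomial of degree $m$ of $X$ is a solution through degree $m$. Extend it to a formal solution. If $X_1^{[1]}$ vanished on this chain, so would $u^{[1]}=D^\kappa X_1^{[1]}$, and the transfer matrix would have a zero column. So $(\varphi\omega)^{[1]}=\dd X_1^{[1]}\ne0$.

Let $j$ be the largest index with $k_j\le m$. By \eqref{eq:leibniz}, $\dd y_{j+\kappa-1}$ occurs in
\[
D^{\kappa-1}(\varphi\omega)^{\le m}=\bigl(\varphi(M_{\kappa-1})\,\dd X\bigr)^{\le m}.
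\]
The right side contains only $\dd y_0,\dots,\dd y_{N-1}$, so $j\le N-\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:degree}]
Let $\mu$ be the maximum of $j-c\log_2k_j$ over the indices with $k_j\le m$. Then $\mu\ge0$. Among the maximizers choose $j$ with $k_j$ largest. We claim that $k_j>m/2$.

Suppose that $2k_j\le m$. By Lemma~\ref{lem:structure}(c) and nondegeneracy, the first term on the right of \eqref{eq:key} has order exactly $2k_j-2$. A term \eqref{eq:T} has order at least $k_s+k_t-2$. If $k_s+k_t\le2k_j$, then $k_s,k_t\le m$ and
\[
2j\le s+t\le2\mu+c\log_2(k_sk_t)\le2\mu+2c\log_2k_j=2j .
\]
Equality throughout forces $k_s=k_t=k_j$ and $s=t=j$, which is excluded. So the right side of \eqref{eq:key} has order exactly $2k_j-2$.

The left side now shows that $k_{j'}\le2k_j$ for some $j'\in\{j+c,j+c+1\}$. Hence $j'-c\log_2k_{j'}\ge\mu$. Equality must hold, and this forces $k_{j'}=2k_j$, contrary to the choice of $j$. The claim follows.

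By Lemma~\ref{lem:chain},
\[
N-\kappa\ge j=\mu+c\log_2k_j\ge c\log_2(\lfloor m/2\rfloor+1).
\]
Sum over the $p$ chains, using $\sum_\beta(N_\beta-\kappa)=q$ and $pc=c_-$.
\end{proof}

\subsection{Supremum norms}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:disc}]
Take a compensator as in Definition~\ref{def:qe}, with $\varepsilon\le1$, and restrict to one chain. Let $B_\tau$ be the set of finitely supported complex sequences with $|y|<\tau$. On $B_\rho$ we have $|X(y)|\le\frac32|y|$ and, by \eqref{eq:res}, $|e_l(X)|\le\frac32\varepsilon$. Also $|\partial_0X_1(0)|\ge\frac12$. All constants below are independent of $N$, $\varepsilon$ and the compensator.

\emph{Cauchy estimates.} If $S$ is the shift of sequences, $D^lh(y)$ is the $l$th derivative of $\lambda\mapsto h(\exp(\lambda S)y)$ at $0$. Suppose that $h$ is holomorphic and $|h|\le H$ on the ball of radius $\delta\le1$ about $y$, where $|y|\le1$. The curve stays in that ball for $|\lambda|\le\delta/3$, so
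\begin{equation}\label{eq:cauchy}
|\partial_ih(y)|\le H/\delta,\qquad|D^lh(y)|\le l!\,(3/\delta)^lH .
\end{equation}
Using $|\lambda|\le1$ instead gives $|D^lX(y)|\le5\,l!\,|y|$ on $B_{\rho/3}$.

\emph{The approximate identity.} Define $\varphi$ by \eqref{eq:phi}. On a small ball $B_\tau$, the images of the finitely many germs and forms in \eqref{eq:structure} have bounded holomorphic coefficients. By nondegeneracy we may also assume
\[
|(\varphi C_{\kappa-1,\kappa-2})(\xi,\xi)|\ge c_0|\xi|^2\qquad(\xi\in\C^p)
\]
there, with $c_0>0$. The substitution commutes with $\dd$, and for a function $a$,
\[
D\varphi(a)-\varphi(Da)=\sum_{l<\kappa}\varphi(\partial a/\partial x_l)\,e_l(X).
\]
Apply this and \eqref{eq:cauchy} repeatedly, shrinking $\tau\le1$ a bounded number of times. We find that every coefficient of $\varphi\omega_a-D^a\varphi\omega$, $a\le2\kappa-4$, is $O(\varepsilon)$. So \eqref{eq:key} holds on $B_\tau$ with an error $O(\varepsilon)$, uniformly in $j$. Moreover $w_j=0$ for $j\ge N$, because $\varphi\omega=\varphi(M_0)\,\dd X$.

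\emph{The extremal index.} Put $\gamma=2^{1/c}+2^{-1/c}-2>0$, and fix $K\ge2$ with $K\gamma\ge2\kappa+1$. For a small $\theta>0$, to be chosen below, define
\[
\delta(y)=\theta(\tau-|y|),\qquad W_j=\max_{B_\tau}\ \delta^K|w_j| .
\]
The constants $C$ below do not depend on $\theta$. For small $\theta$ all $W_j$ are less than $1$. Since $w_0(0)=\partial_0X_1(0)$, we have $W_0\ge\frac12(\theta\tau)^K$. Choose $j<N$ maximizing $W_j^{2^{-j/c}}$, and write $W=W_j$. Then
\begin{equation}\label{eq:W}
W_s\le W^{2^{(s-j)/c}}\qquad\text{for all }s .
\end{equation}
In particular $W_s\le W^2$ for $s\ge j+c$. For the pairs in \eqref{eq:T} we have $2^{(s-j)/c}+2^{(t-j)/c}\ge2+\gamma$, so $W_sW_t\le W^{2+\gamma}$.

\emph{Conclusion.} Let $y$ be a point where $W_j$ is attained, and put $\delta=\delta(y)\le\theta$. On the ball of radius $\delta/2$ about $y$ we have $|w_s|\le2^K\delta^{-K}W_s$. Evaluating \eqref{eq:key} at $y$ and using \eqref{eq:cauchy} gives
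\[
c_0\,\delta^{-2K}W^2\le C\delta^{-K-1}W^2+C\delta^{-2K-2\kappa}W^{2+\gamma}+C\varepsilon .
\]
Since $W=\delta^K|w_j(y)|\le C\delta^K$, this implies $c_0\le C\theta+C\varepsilon W^{-2}$. Fix $\theta$ with $C\theta\le c_0/2$. Then $W^2\le C\varepsilon$, and \eqref{eq:W} with $s=0$ yields
\[
\bigl(\tfrac12(\theta\tau)^K\bigr)^{2\cdot2^{N/c}}\le W^2\le C\varepsilon .
\]
So $N\ge c\log_2\log(1/\varepsilon)-O(1)$. Summing over the chains finishes the proof.
\end{proof}

\section{The exact count}

\begin{proof}[Proof of Theorem~\ref{thm:fib}]
\emph{The structure equation.} Put $\theta_l=\dd x_l-x_{l+1}\,\dd x_n$ for $l<n$. Along \eqref{eq:bilinear},
\[
D\theta_l=(1+u)\,\theta_{l+1}\quad(l\le n-2),\qquad D\theta_{n-1}=\dd x_n .
\]
So $D^l\theta_1$ is a combination of the $\dd x_i$ for $l<n$, and equals $\dd x_{l+1}$ at the origin. After a near-identity reduction to the form \eqref{eq:sys}, the one-form $\omega=\theta_1$ therefore satisfies Lemma~\ref{lem:structure}(a). Lemmas~\ref{lem:comp}, \ref{lem:corr} and~\ref{lem:chain} use nothing else about $\omega$. Since $\dd\theta_1=\dd x_n\wedge\theta_2$,
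\begin{equation}\label{eq:fibstructure}
\dd\omega=\zeta\wedge\omega_1,\qquad\zeta=\frac{\dd x_n}{1+u}=\sum_{a<n}\lambda_a\omega_a,\qquad\lambda_{n-1}(0)=1 .
\end{equation}
Let $J(k)=\max\{j:E_j\le k\}$.

\emph{Upper bound.} We show that $R=J+1$ is admissible. Let $X$ be adapted through degree $k-1$. A monomial of $\dd(\varphi\omega)^{[k]}$ contains some $\dd y_s$ from $\varphi\zeta$ and some $\dd y_t$ from $\varphi\omega_1$, with $s\ne t$. By \eqref{eq:leibniz}, $k\ge E_{s-n+1}+E_{t-1}$. If $s>t$, then $k\ge E_{t-n+2}+E_{t-1}\ge E_t$. If $t>s$, then $k\ge E_s$. In both cases $\min(s,t)\le J(k)$. Lemmas~\ref{lem:corr} and~\ref{lem:comp} give $q(m)\le J(m)$.

\emph{Lower bound.} Take the formal solution of Lemma~\ref{lem:chain} and put $\ell_j=\min_{i\ge j}k_i$, so that $\ell_j=1$ for $j\le0$. We show by induction on $j\ge1$ that
\[
\ell_j\le\ell:=\ell_{j-1}+\ell_{j-n+2}<\infty .
\]
Suppose that $\ell_j>\ell$. Then $k_{j-1}=\ell_{j-1}$. The coefficient $w_{j-1}+Dw_j$ of $\dd y_j$ in $\varphi\omega_1$ has order exactly $\ell_{j-1}-1$. For $s>j$, the coefficient of $\dd y_s$ has order at least $\ell_j-1$.

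Let $i\ge j-n+2$ be the largest index with $k_i=\ell_{j-n+2}$, and put $s=i+n-1>j$. By \eqref{eq:leibniz}, the coefficient of $\dd y_s$ in $\varphi\zeta$ is $\varphi(\lambda_{n-1})w_i$ plus terms involving $w_{i'}$ with $i'>i$. Its order is exactly $\ell_{j-n+2}-1$.

So $\varphi(\zeta\wedge\omega_1)(\partial_s,\partial_j)$ has order exactly $\ell-2$. By \eqref{eq:fibstructure} it equals $\partial_sw_j-\partial_jw_s$, whose order is at least $\ell_j-2$. This is a contradiction.

Hence $\ell_j\le E_j$ for all $j$. In particular $k_i\le m$ for some $i\ge J(m)$, and Lemma~\ref{lem:chain} gives $q=N-n\ge J(m)$.
\end{proof}

\section{Systems in general form}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} Put the linear part in Brunovsk\'y form, with indices $\kappa_\beta$, and let $\kappa=1+\max_\beta\kappa_\beta\ge3$. Adding $\kappa-\kappa_\beta$ integrators to the input $u^\beta$, for each $\beta$, gives a system of the form \eqref{eq:sys}. Compose these integrators with the compensator of Theorem~\ref{thm:degree}.

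\emph{Lower bound.} Take a compensator as in Definition~\ref{def:q}, and restrict the Taylor polynomial of $X$ to a chain of length $N$. Then $\ord G(X,DX)>m$. Regularity and the injectivity of $\partial_uf(0)$ give $X^{[1]}\ne0$ on this chain.

Put $\xi=\partial_{N-1}X$. The variable $y_N$ occurs only in $DX$, through the term $y_N\xi$. Differentiating $k$ times in $y_N$ shows that
\[
\ord\ \partial_{\dot x}^kG(X,DX)(\xi,\dots,\xi)>m-k .
\]
If $\xi\ne0$, apply the hypothesis to a nonzero value of the lowest homogeneous part of $\xi$. It shows that for some $k\le K$ this order is exactly $k\ord\xi$. Hence $1+\ord\xi>m/K$. In all cases, $X^{\le\lfloor m/K\rfloor}$ does not involve $y_{N-1}$.

Repeat this $\lfloor\log_Km\rfloor$ times. We find that $X^{[1]}$ involves only the first $N_\beta-\lfloor\log_Km\rfloor$ variables of chain $\beta$. This number is positive, since $X^{[1]}$ is nonzero on the chain. On all chains together $X^{[1]}$ has rank $n$, so $n\le n+q-p\lfloor\log_Km\rfloor$.

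\emph{Genericity.} Write $\{G(0,\cdot)=0\}$ as a graph over its $p$-dimensional tangent space. The hypothesis says that the $(K-1)(n-p)$ homogeneous terms of degrees $2,\dots,K$ of this graph have no common nonzero real root. This holds generically once there are at least $p$ of them.
\end{proof}

\section{Discussion}

\paragraph{What the bounds show.} The dimension of the obstruction space in \cite{Bor26} grows polynomially with the degree, while the number of states needed to remove it grows at most logarithmically. For a nondegenerate analytic single-input system, the best remainder attainable with $q$ states in the sense of Definition~\ref{def:qe} lies, for large $q$, between $\exp(-C_12^{q/(n-2)})$ and $\exp(-C_22^{q/(n-2)})$, with $C_1,C_2>0$.

\paragraph{Not reached.} For $n\ge4$, Theorem~\ref{thm:degree} leaves up to $n-2$ possible values of the single-input minimum. For $p\ge2$ the constants $c_-$ and $c_+$ differ by $(p-1)/2$, and we do not know the generic rate. Theorem~\ref{thm:fib} shows that degenerate systems can have other rates; we have not classified them.

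\end{document}
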